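# The Optimal Information Loss of Cross-Moment Microaggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Microaggregation protects a numerical data set by splitting its $n$ records into clusters of at least $k$ and publishing only cluster statistics. Cross-moment microaggregation publishes the mean and the first $m$ central cross moments of each cluster. We determine how much each of these moments reduces information loss. We prove that any data set in the Euclidean unit ball, in any dimension, can be clustered so that in every cluster, and for every $j\geqslant2$, the cumulant tensor of order $j$ has Frobenius norm at most $(j-1)!\,(17/\sqrt{\ln(n/k)})^{j-1}$. Consequently, when the unpublished cumulants are set to zero, the cross moments of the data set of any fixed order above $m+1$ are recovered with error $O((\ln(n/k))^{-(m+1)/2})$. For this reconstruction, the rate is optimal in the worst case over data sets with a given ratio $n/k$. To our knowledge, it was previously known only for $m=0$. For fixed $m$, we attain the rate in polynomial time. We also attain it under $\epsilon$-differential privacy, with $\epsilon n$ in place of $n/k$, provided $\epsilon\leqslant1$ and $\epsilon n$ is at least the cube of the number of attributes. For $m=1$, this gives private real-valued synthetic data whose moments of each fixed order have error $O(1/\ln(\epsilon n))$.

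**Index Terms**

Microaggregation, Cumulants, Covariance loss, Differential privacy, Synthetic data.

## 1 Introduction

Organizations that share microdata seldom know which analyses will be run on them. A useful release should therefore preserve the joint behavior of the attributes, including dependencies that involve several attributes at once. At the same time, it must not expose the individuals behind the records.

Microaggregation [9] reconciles these goals by replacing clusters of at least $k$ similar records with their centroids. Since a centroid depends only weakly on each record, the technique has also become a building block for differential privacy (DP) [5], [20], [21]. Its drawback is that all variability inside a cluster disappears.

Parra-Arnau, Domingo-Ferrer and Soria-Comas [18] proposed restoring that variability by publishing the covariance, coskewness and further cross moments of each cluster. They computed the sensitivities of the first two and studied experimentally when publishing them pays off. Their work raises a basic question. If the clusters are chosen as well as possible, how much does each additional moment reduce the information loss?

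With few attributes, clusters can be made small in diameter, and a Taylor expansion shows that each moment helps. With many attributes this argument fails, because every cluster may be almost as wide as the whole data set. It is then unclear why the moments that are discarded should be any smaller than those that are kept. We show that suitable clusters nevertheless exist for every bounded data set.

### 1.1 Contribution and Plan of this Paper

We assume that the records lie in the Euclidean unit ball, and we measure errors in the Frobenius norm. Our main contributions are the following:

- We show that every data set has a partition into clusters of at least $k$ records whose cumulants of order $j$ are $O_j((\ln(n/k))^{-(j-1)/2})$. One partition serves for all orders, and the bound holds in every cluster and in every dimension (Theorem 8).
- We determine the worst-case information loss of cross-moment microaggregation when the unpublished cumulants are set to zero. For moments of any fixed order above $m+1$, it is $\Theta((\ln(n/k))^{-(m+1)/2})$ as a function of $n/k$ (Corollary 11). This extends the covariance loss theorem of [5], [16], which is the case $m=0$, to all $m$.
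- For fixed $m$, we give polynomial-time algorithms that attain this rate, both for clusters of at least $k$ records (Theorem 14) and under $\epsilon$-DP (Theorem 15). In the latter case $\epsilon n$ replaces $n/k$, and we assume $\epsilon\leqslant1$ and $\epsilon n\geqslant d^3$ for $d$ attributes. The privacy guarantee covers the clustering step as well.

Section 2 fixes notation and defines the loss. Section 3 discusses earlier work. Section 4 proves the upper and lower bounds, Section 5 presents the algorithms, and Section 6 concludes.

## 2 Notation and Background

A data set $X=(x_1,\dots,x_n)$ consists of records in the unit ball $\mathbb B$ of $\mathbb R^d$. Any bounded domain can be scaled to meet this condition. For vectors and tensors, $\langle\cdot,\cdot\rangle$ is the entrywise inner product and $\|\cdot\|$ is the Euclidean or Frobenius norm. The tensor of $i$-th derivatives of a function $g$ is $\nabla^ig$.

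A probability vector $\nu$ on $\{1,\dots,n\}$ defines a random record $x$. We write $\mathrm E_\nu$ and $\operatorname{Var}_\nu$ for expectation and variance under $\nu$, and $\mathbb E$ for expectation over the coins of an algorithm. Relative entropy and mutual information are denoted by $D(\cdot\|\cdot)$ and $I(\cdot\,;\cdot)$, with natural logarithms. Subscripts on $O(\cdot)$ list the parameters on which the constant may depend. Running times assume exact real arithmetic and polynomial-time eigendecomposition.

### 2.1 Statistical Quantities

We represent a sequence of symmetric tensors $F_j$ of order $j\geqslant0$ by the formal series $F(\theta)=\sum_j\langle F_j,\theta^{\otimes j}\rangle/j!$. For $R>0$, define

$$\|F\|_R=\sum_{j\geqslant0}\|F_j\|\,R^j/j!.$$

Since symmetrizing a tensor does not increase its norm, $\|FG\|_R\leqslant\|F\|_R\|G\|_R$.

The moment tensors $M_j(\nu)=\mathrm E_\nu x^{\otimes j}$ are the coefficients of $M_\nu(\theta)=\mathrm E_\nu e^{\langle\theta,x\rangle}$, and they have norm at most one. The cumulant tensors $\kappa_j(\nu)$ are the coefficients of $K_\nu=\ln M_\nu$. The first three are the mean, the covariance and the coskewness. For a cluster or a data set, these quantities refer to the uniform distribution on its records.

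Recall the identities

$$M_j=\sum_\pi\bigotimes_{B\in\pi}\kappa_{|B|},\qquad \kappa_j=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{B\in\pi}M_{|B|},\tag{1}$$

where $\pi$ ranges over the set partitions of the $j$ tensor positions. The sum $\sum_\pi(|\pi|-1)!$ counts the ordered partitions whose first block contains position 1. Each of them arises by cutting an ordering of the positions that starts with 1. Hence

$$\|\kappa_j(\nu)\|\leqslant2^{j-1}(j-1)!.\tag{2}$$

We shall also use that any two random tensors $U,V$ satisfy

$$\|\mathrm E[U\otimes V]\|^2\leqslant\Big(\sup_{\|A\|=1}\mathrm E\langle A,U\rangle^2\Big)\,\mathrm E\|V\|^2.\tag{3}$$

To see this, bound $\|\mathrm E[UV_b]\|^2$ by the Cauchy–Schwarz inequality for each entry $V_b$ of $V$, and sum over $b$.

### 2.2 Microaggregation

A *$k$-partition* of $X$ is a partition into clusters of at least $k$ records. We allow $k$ to be any real number. In *$m$-microaggregation* [18], one publishes the size, the mean and the first $m$ central cross moments of each cluster. This is equivalent to publishing its size and $\kappa_1,\dots,\kappa_r$, where throughout the paper

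$$r=m+1.$$

**Definition 1 (Information loss).** For a cluster $\mathcal C$, let $\hat K_{\mathcal C}$ consist of the terms of $K_{\mathcal C}$ of degree at most $r$, and let $\hat M_w(\mathcal C)$ be the coefficient of order $w$ of $\exp\hat K_{\mathcal C}$. The information loss of a partition $\mathcal P$ at order $w$ is

$$\mathrm{IL}_{m,w}(X,\mathcal P)=\Big\|M_w(X)-\sum_{\mathcal C\in\mathcal P}\frac{|\mathcal C|}{n}\hat M_w(\mathcal C)\Big\|.$$

The loss vanishes for $w\leqslant r$. For $m=0$, the reconstruction replaces each cluster by its centroid. For $m=1$, it replaces each cluster by the normal distribution with the same mean and covariance, which is the sampling distribution used in [18]. If attributes in $[0,1]$ are divided by $\sqrt d$, the loss is the root mean square error of the $d^w$ original cross moments.

### 2.3 Differential Privacy

**Definition 2 ($\epsilon$-Differential privacy [10]).** A mechanism $\mathcal M$ is $\epsilon$-DP if $\mathrm P\{\mathcal M(X)\in\mathcal O\}\leqslant e^\epsilon\,\mathrm P\{\mathcal M(X')\in\mathcal O\}$ for every event $\mathcal O$ and all data sets $X,X'$ that differ by the replacement of one record.

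If such a replacement changes a vector of statistics by at most $\Delta$ in the L1-norm, adding independent Laplace noise of scale $\Delta/\epsilon$ to its entries is $\epsilon$-DP. Privacy budgets add up under adaptive composition.

## 3 State of the Art

### 3.1 Information Loss of Microaggregation

Retaining within-cluster covariances goes back at least to the condensation method [1]. The general $m$-microaggregation scheme is due to [18], where utility is assessed empirically through record-level squared errors and DP is enforced with the clusters held fixed. We study the error in the moments of the data set instead, and we protect the original records.

The closest results concern centroids. Boedihardjo, Strohmer and Vershynin [5] proved that $N$ clusters suffice for a covariance loss of $O(\sqrt{\ln\ln N/\ln N})$ in any dimension, and gave a lower bound of order $1/\sqrt{\ln N}$. They transferred the upper bound to order $w$ at the cost of a factor $4^w$. Jain, Sah and Sawhney [16] removed the iterated logarithm, and a further proof appears in [6].

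The work [5] also gives polynomial-time DP synthetic data with error $O(\sqrt{\ln\ln n/\ln n})$ for fixed $\epsilon$. As noted in [16], the iterated logarithm can be removed there too. Our rate for $m=1$ is the square of the improved rate. On the other hand, [5] needs only slightly more than $d/\epsilon$ records and keeps the synthetic records in the data domain, which normal sampling does not.

If only a table of moments of a prescribed order is wanted, direct perturbation gives errors polynomially small in $n$ [7], [11]. Synthetic data can be fitted to noisy moments [8], but doing so for Boolean records with small worst-case error is hard under cryptographic assumptions [22]. Our subject is releases that consist of low-order cluster statistics.

### 3.2 Decompositions of High-Dimensional Distributions

The pinning lemma [17], [19] states that conditioning on about $t$ coordinates makes typical pairs of coordinates nearly independent. Its standard higher-order form [15] yields errors of order $t^{-1/2}$ for tuples of any fixed size. Eldan [13] obtained decompositions with small average covariance by stochastic localization, and El Alaoui and Montanari [12] recast them as conditioning on a Gaussian observation.

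We use the same Gaussian observation, but only to define a potential. Maximizing the potential selects a component that obeys a strong data processing inequality in the sense of [2]. The idea of splitting a measure until its parts satisfy a concentration inequality, with an information quantity as the measure of progress, appears in Austin's work [3], and Algorithm 1 follows this pattern. To pass to cumulants we use Appell polynomials [4] and iterate a Poincaré-type inequality, much as Fathi [14] does for higher-order Stein kernels.

## 4 Information Loss of Cross-Moment Microaggregation

We first show that every distribution on the records has a component of weight $e^{-t}$ on which polynomials fluctuate little. We then bound the cumulants of such components and turn the components into clusters.

### 4.1 Regular Components

Fix $t>0$. For a polynomial $g$ on $\mathbb R^d$, put

$$\mathcal E_\nu(g)=\sum_{i\geqslant1}\frac{t^{-i}}{i!}\,\mathrm E_\nu\|\nabla^ig(x)\|^2.$$

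**Definition 3 (Regularity).** A distribution $\nu$ is *$(t,C)$-regular in degree $r$* if $\operatorname{Var}_\nu(g)\leqslant C\,\mathcal E_\nu(g)$ for every polynomial $g$ of degree at most $r$.

Let $x$ have distribution $\nu$, and let $y=x+z/\sqrt t$, where $z$ is an independent standard normal vector. Denote by $P_i$ the normal law with mean $x_i$ and covariance $t^{-1}\mathrm{Id}$, and by $\gamma$ the centered normal law with the same covariance. The law of $y$ is $P_\nu=\sum_i\nu_iP_i$. Note that $D(P_i\|\gamma)=t\|x_i\|^2/2\leqslant t/2$.

**Lemma 4.** Every polynomial $g$ satisfies

$$\operatorname{Var}_\nu(g)^2\leqslant\operatorname{Var}\big(\mathrm E[g(x)\mid y]\big)\,\big(\operatorname{Var}_\nu(g)+\mathcal E_\nu(g)\big).$$

*Proof:* Gaussian smoothing preserves the top-degree part of a polynomial, so it is invertible on polynomials. Let $h$ be the polynomial with $\mathrm E\,h(a+z/\sqrt t)=g(a)$ for all $a\in\mathbb R^d$.

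The Hermite expansion of a polynomial $f$ gives $\operatorname{Var}f(z)=\sum_{i\geqslant1}\|\mathrm E\nabla^if(z)\|^2/i!$. Applying this to $f(z)=h(x+z/\sqrt t)$ with $x$ fixed, we obtain $\mathrm E\operatorname{Var}(h(y)\mid x)=\mathcal E_\nu(g)$. Therefore $\operatorname{Var}h(y)=\operatorname{Var}_\nu(g)+\mathcal E_\nu(g)$. Moreover,

$$\operatorname{Cov}\big(\mathrm E[g(x)\mid y],h(y)\big)=\operatorname{Cov}\big(g(x),h(y)\big)=\operatorname{Var}_\nu(g).$$

The claim follows from the Cauchy–Schwarz inequality. ■

**Proposition 5 (Regular component).** For every distribution $\mu$ on the records and every $t>0$, there is a distribution $\nu\leqslant e^t\mu$ that is $(t,1)$-regular in every degree.

*Proof:* Discard the indices with $\mu_i=0$. The function

$$\Psi(\nu)=2D(P_\nu\|\gamma)-D(\nu\|\mu)$$

is continuous on the probability simplex. Let $\nu$ maximize it. Define

$$a_i=\int\ln\frac{dP_\nu}{d\gamma}\,dP_i,\qquad Z=\sum_i\mu_ie^{2a_i},\qquad\nu_i^*=\mu_ie^{2a_i}/Z.$$

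The $a_i$ are finite because the integrand grows at most linearly. For any distribution $\nu'$ we have $D(P_{\nu'}\|\gamma)=D(P_{\nu'}\|P_\nu)+\sum_i\nu_i'a_i$, and hence

$$\Psi(\nu')=\ln Z+2D(P_{\nu'}\|P_\nu)-D(\nu'\|\nu^*).\tag{4}$$

In particular, $\Psi(\nu^*)\geqslant\ln Z$ and $\Psi(\nu)=\ln Z-D(\nu\|\nu^*)$. Maximality forces $\nu=\nu^*$ and $\Psi(\nu)=\ln Z$.

Now $\ln Z\geqslant\Psi(\mu)\geqslant0$, and $a_i=D(P_i\|\gamma)-D(P_i\|P_\nu)\leqslant t/2$. Thus $\nu_i\leqslant e^t\mu_i$.

Maximality and (4) also give

$$D(P_{\nu'}\|P_\nu)\leqslant\tfrac12D(\nu'\|\nu)\quad\text{for all }\nu'.$$

Let $g$ be a polynomial with $\mathrm E_\nu g=0$, and take $\nu'_i=(1+sg(x_i))\nu_i$ for small $s$. Then $dP_{\nu'}/dP_\nu=1+s\,\mathrm E[g(x)\mid y]$. Both perturbations are bounded, so comparing the terms of order $s^2$ yields

$$\operatorname{Var}\big(\mathrm E[g(x)\mid y]\big)\leqslant\tfrac12\operatorname{Var}_\nu(g).$$

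By Lemma 4, $\operatorname{Var}_\nu(g)\leqslant\mathcal E_\nu(g)$. Neither side changes when a constant is added to $g$. ■

The next result shows that each degree of regularity gains a factor of order $t^{-1/2}$ in the cumulants, regardless of the number of attributes.

**Proposition 6 (Cumulants of a regular component).** Let $\nu$ be $(t,C)$-regular in degree $r$, and set $\sigma=(t\ln(1+1/C))^{-1/2}$. Then

(i) $\|\kappa_j(\nu)\|\leqslant(j-1)!\,\sigma^{j-1}$ for $1\leqslant j\leqslant r+1$;

(ii) $\|\kappa_j(\nu)\|=O_j(\sigma^r)$ for every $j>r$.

*Proof:* Let $\omega_j(x)$ be the coefficient of order $j$ of

$$\omega(\theta,x)=\exp\big(\langle\theta,x\rangle-K_\nu(\theta)\big).$$

These are the Appell polynomials of $\nu$. We have $\omega_0=1$, and $\mathrm E_\nu\omega_j=0$ for $j\geqslant1$. Define

$$v_j=\sup\big\{\mathrm E_\nu\langle A,\omega_j(x)\rangle^2:\ A\text{ symmetric},\ \|A\|=1\big\}.$$

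We claim that $v_j\leqslant(j!)^2\sigma^{2j}$ for $j\leqslant r$. This is clear for $j=0$.

For $1\leqslant j\leqslant r$, take a symmetric $A$ of unit norm and let $g=\langle A,\omega_j\rangle$, a polynomial of degree $j$. From $\nabla_x^i\omega=\theta^{\otimes i}\omega$ we get

$$\nabla^ig(x)=\frac{j!}{(j-i)!}\,A[\omega_{j-i}(x)],$$

where the brackets denote contraction of $j-i$ indices. Each entry of $A[\omega_{j-i}]$ is the inner product of $\omega_{j-i}$ with a symmetric slice of $A$. The squared norms of these slices sum to one, so $\mathrm E_\nu\|A[\omega_{j-i}]\|^2\leqslant v_{j-i}$. Regularity and induction give

$$v_j\leqslant C\sum_{i=1}^j\frac{t^{-i}}{i!}\,\frac{(j!)^2}{((j-i)!)^2}\,v_{j-i}\leqslant(j!)^2\sigma^{2j}\,C\big(e^{1/(t\sigma^2)}-1\big)=(j!)^2\sigma^{2j},$$

as claimed.

Since $\mathrm E_\nu[\omega(\theta,x)\,x]=\nabla K_\nu(\theta)$, we have $\kappa_{j+1}=\mathrm E_\nu[\omega_j\otimes x]$. Inequality (3) then gives $\|\kappa_{j+1}\|^2\leqslant v_j$, which proves (i).

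For (ii), we use the identity

$$K_\nu(\theta+\eta)-K_\nu(\theta)-K_\nu(\eta)=\ln\mathrm E_\nu[\omega(\theta,x)\,\omega(\eta,x)].\tag{5}$$

The series inside the logarithm has constant term one, and its part of bidegree $(a,b)$ is given by the tensor $\mathrm E_\nu[\omega_a\otimes\omega_b]/(a!\,b!)$. By (2), $\|\omega_b(x)\|=O_b(1)$ on $\mathbb B$. By (3), that tensor therefore has norm $O_{a,b}(\sigma^a)$ for $a\leqslant r$.

On the right side of (5), the part of bidegree $(r,j-r)$ is a fixed linear combination of symmetrized products of these tensors. In each product the degrees in $\theta$ sum to $r$, so this part has norm $O_j(\sigma^r)$. On the left side, the same part is $\kappa_j/(r!\,(j-r)!)$. ■

### 4.2 From Components to Clusters

Components share records fractionally, whereas clusters must be disjoint. Random assignment bridges the two.

**Lemma 7.** Suppose the uniform distribution on the records equals $p_0\nu_0+\sum_{c\geqslant1}p_c\nu_c$, where the $\nu_c$ are distributions, $0\leqslant p_0<1$, and $p_c\geqslant p>0$ for $c\geqslant1$. Set $q_c=p_c/(1-p_0)$. There is an independent random assignment of the records to clusters $\mathcal C_c$, $c\geqslant1$, such that the series

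$$F_c(\theta)=\frac1{nq_c}\sum_{i\in\mathcal C_c}e^{\langle\theta,x_i\rangle}$$

satisfy, for every $R>0$,

$$\mathbb E\max_c\|F_c-M_{\nu_c}\|_R\leqslant e^R\big(2p_0+p^{-3/2}n^{-1/2}\big).$$

*Proof:* Let $\nu_c'=(1-p_0)\nu_c+p_0\nu_0$, so that $\sum_cq_c\nu_c'$ is uniform. Assign record $i$ to cluster $c$ with probability $nq_c\nu_c'(i)$. Then $\mathbb EF_c=M_{\nu_c'}$, and $\|M_{\nu_c'}-M_{\nu_c}\|_R\leqslant2p_0e^R$.

By independence, every coefficient of $F_c-\mathbb EF_c$ has mean squared norm at most $1/(nq_c)$. Hence $\mathbb E\|F_c-\mathbb EF_c\|_R\leqslant e^R(np)^{-1/2}$. Summing over the at most $1/p$ clusters completes the proof. ■

**Theorem 8 (Clusters with small cumulants).** Let $X$ consist of $n$ records in the unit ball of $\mathbb R^d$, and let $1\leqslant k<n$. There is a $k$-partition of $X$ in which every cluster $\mathcal C$ satisfies

$$\|\kappa_j(\mathcal C)\|\leqslant(j-1)!\left(\frac{17}{\sqrt{\ln(n/k)}}\right)^{j-1}\quad\text{for all }j\geqslant2.\tag{6}$$

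*Proof:* Set $t=\frac18\ln(n/k)$. If $t<9$, then $17/\sqrt{\ln(n/k)}>2$, and by (2) a single cluster suffices. Assume $t\geqslant9$.

Let $\mu_0$ be uniform. Given $\mu_{c-1}$, take $\nu_c\leqslant e^t\mu_{c-1}$ from Proposition 5, and define the distribution

$$\mu_c=\frac{\mu_{c-1}-e^{-t}\nu_c}{1-e^{-t}}.$$

Stop at the first $c$ with $(1-e^{-t})^c\leqslant e^{-t}$. We obtain a decomposition as in Lemma 7, with remainder $p_0\leqslant e^{-t}$ and weights $p_c=e^{-t}(1-e^{-t})^{c-1}\geqslant e^{-2t}$.

Put $\sigma=(t\ln2)^{-1/2}$ and $R=1/(2\sigma)\geqslant1$. Since $n\geqslant e^{8t}$, Lemma 7 provides an assignment with $\|F_c-M_{\nu_c}\|_R\leqslant3e^{R-t}$ for all $c$.

Fix $c$ and write $K=K_{\nu_c}$. Proposition 6(i) holds at every order, so

$$\|K\|_R\leqslant R\sum_{j\geqslant1}\frac{(R\sigma)^{j-1}}j\leqslant2R.$$

Therefore $F_c=e^K(1+H)$, where $H=e^{-K}(F_c-M_{\nu_c})$ satisfies

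$$\|H\|_R\leqslant3e^{3R-t}\leqslant0.02.$$

The last step uses $3R\leqslant1.25\sqrt t$ and $t\geqslant9$. Comparing constant terms gives $|\mathcal C_c|\geqslant0.98\,ne^{-2t}\geqslant k$.

Up to a constant term, the cumulant series of $\mathcal C_c$ is $\ln F_c=K+\ln(1+H)$, and $\|\ln(1+H)\|_R\leqslant0.04$. For $j\geqslant2$, it follows that

$$\begin{aligned}\|\kappa_j(\mathcal C_c)\|&\leqslant(j-1)!\,\sigma^{j-1}+0.04\,j!\,R^{-j}\\&\leqslant(j-1)!\,\sigma^{j-1}\big(1+0.04\,j\,2^{j-1}\big)\leqslant(j-1)!\,(3\sigma)^{j-1}.\end{aligned}$$

Finally, $3\sigma<17/\sqrt{\ln(n/k)}$. ■

For comparison, a vector of $t$ independent attributes, each of range $t^{-1/2}$, has cumulants of norm $O_j(t^{-(j-1)/2})$. Theorem 8 says that clusters obeying the same bounds, with $t$ proportional to $\ln(n/k)$, can be found whatever the dependencies in the data.

### 4.3 The Optimal Rate

**Theorem 9 (Upper bound).** Let $\mathcal P$ be a partition satisfying (6), and let $\sigma=17/\sqrt{\ln(n/k)}$. For all $m\geqslant0$ and all $w\geqslant1$ with $w\sigma\leqslant1/2$,

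$$\mathrm{IL}_{m,w}(X,\mathcal P)\leqslant\exp\big(2w(w\sigma)^{m+1}\big)-1.$$

The same bound holds if the unpublished cumulants, instead of being set to zero, are replaced by any symmetric tensors that satisfy (6).

*Proof:* Fix a cluster. Let $K$ be its cumulant series and $\hat K$ the reconstructed one. They agree up to degree $r$, so

$$\|\hat K-K\|_w\leqslant2w\sum_{j>r}\frac{(w\sigma)^{j-1}}j\leqslant2w(w\sigma)^r.$$

Thus $G=e^{\hat K-K}-1$ satisfies $\|G\|_w\leqslant\exp(2w(w\sigma)^r)-1$. Now $e^{\hat K}-e^K=M_{\mathcal C}\,G$, and all coefficients of $M_{\mathcal C}$ have norm at most one. Hence

$$\|\hat M_w(\mathcal C)-M_w(\mathcal C)\|\leqslant\sum_{s=0}^w\binom ws\|G_s\|\leqslant\|G\|_w.$$

Averaging over the clusters gives the result. ■

The second assertion matters for $m\geqslant2$, where $\exp\hat K_{\mathcal C}$ need not correspond to a probability distribution. One may then sample from any distribution on the data domain that has the published moments and satisfies (6). At least one exists, namely that of the cluster itself. We do not claim that one can be found efficiently.

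Our lower bound applies to a broad class of reconstructions. Consider a rule that estimates $M_{r+1}(\mathcal C)$ from the published statistics of $\mathcal C$. We call it *attribute-wise* if each diagonal entry of its estimate is $\varphi(b_1,\dots,b_r)$, where $b_1,\dots,b_r$ are the raw moments of that attribute in $\mathcal C$. Here $\varphi$ is a fixed continuous function that respects changes of units:

$$\varphi(sb_1,\dots,s^rb_r)=s^{r+1}\varphi(b_1,\dots,b_r)\quad\text{for }s>0.$$

By (1), the rule of Definition 1 is attribute-wise.

**Theorem 10 (Lower bound).** Fix $m\geqslant0$ and an attribute-wise rule. There is $c>0$ such that, for every integer $N\geqslant2$, there are arbitrarily large data sets in the unit ball on which every partition into at most $N$ clusters has loss at least $c(\ln N)^{-(m+1)/2}$ at order $m+2$. For the rule of Definition 1, the same holds at every order $w\geqslant m+2$, with $c$ depending on $m$ and $w$.

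*Proof:* Let $\pi_0$ and $\pi_1$ be the laws of $|S|/(r+1)$, where $S$ is a uniformly random subset of $\{1,\dots,r+1\}$ of even and odd size, respectively. The sum $\sum_s(-1)^s\binom{r+1}ss^j$ vanishes for $j\leqslant r$ but not for $j=r+1$. The two laws thus share their first $r$ moments and differ in the next one.

For a law $\pi'$ on $\{0,\frac1{r+1},\dots,1\}$, define the error of the rule as

$$G(\pi')=M_{r+1}(\pi')-\varphi\big(M_1(\pi'),\dots,M_r(\pi')\big).$$

Then $\Delta=|G(\pi)|>0$ for some $\pi\in\{\pi_0,\pi_1\}$. Since $G$ is continuous on a compact simplex, there is $K_0\geqslant1$ with

$$|G(\pi')-G(\pi)|\leqslant\Delta/4+K_0\|\pi'-\pi\|_1^2\quad\text{for all }\pi'.\tag{7}$$

Let $\ell=\lceil8K_0\ln N/\Delta\rceil$. Take a data set whose empirical distribution is that of

$$\Big(\frac1{\sqrt2},\frac{u_1}{\sqrt{2\ell}},\dots,\frac{u_\ell}{\sqrt{2\ell}}\Big),$$

where the $u_i$ are independent with law $\pi$. Its size can be any multiple of $2^{r\ell}$.

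Given a partition, let $J$ be the cluster of a random record, and let $\pi_{i,J}$ be the conditional law of $u_i$ given $J$. By independence,

$$\sum_iI(u_i;J)\leqslant I(u_1,\dots,u_\ell;J)\leqslant\ln N.$$

Pinsker's inequality gives $\mathrm E\|\pi_{i,J}-\pi\|_1^2\leqslant2I(u_i;J)$. Together with (7), this yields

$$\frac1\ell\sum_i\big|\mathrm E\,G(\pi_{i,J})\big|\geqslant\Delta-\frac\Delta4-\frac{2K_0\ln N}\ell\geqslant\frac\Delta2.$$

The diagonal entry of the error tensor for attribute $i$ is $(2\ell)^{-(r+1)/2}\,\mathrm E\,G(\pi_{i,J})$. These entries alone have Euclidean norm at least

$$\sqrt\ell\,(2\ell)^{-(r+1)/2}\Delta/2\geqslant c(\ln N)^{-r/2}.$$

For the rule of Definition 1, the constant attribute contributes only a linear term to the cumulant series. The error tensor of order $w$ therefore contains the same entries multiplied by $2^{-(w-r-1)/2}$, which proves the last assertion. ■

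For the rule of Definition 1, the error at order $r+1$ is the weighted average of the tensors $\kappa_{r+1}(\mathcal C)$. Hence the exponent in (6) cannot be improved for any $j$.

**Corollary 11 (Optimal loss).** Let $\mathrm{IL}^*_{m,w}(N)$ be the supremum, over data sets $X$ in the unit ball of any size $n$ and any dimension, of the smallest value of $\mathrm{IL}_{m,w}(X,\mathcal P)$ over $(n/N)$-partitions $\mathcal P$. For fixed $m\geqslant0$ and $w\geqslant m+2$, as $N\to\infty$,

$$\mathrm{IL}^*_{m,w}(N)=\Theta_{m,w}\big((\ln N)^{-(m+1)/2}\big).$$

*Proof:* If $n\leqslant N$, singletons give zero loss. Otherwise, apply Theorems 8 and 9 with $k=n/N$. The lower bound follows from Theorem 10, since an $(n/N)$-partition has at most $N$ clusters. ■

In other words, a loss of $\alpha$ requires $\exp(\Theta(\alpha^{-2}))$ clusters in the worst case when only centroids are published. The number drops to $\exp(\Theta(\alpha^{-1}))$ with covariances, and to $\exp(\Theta(\alpha^{-2/3}))$ with coskewness.

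The gain depends on publishing *cross* moments. To see this, duplicate every attribute in the data set of Theorem 10 for $m=0$, and rescale. A reconstruction that keeps means and variances but makes the attributes uncorrelated within clusters misses the within-cluster covariance of each attribute with its copy. Its loss at order two is again $\Omega((\ln N)^{-1/2})$.

## 5 Anonymization Methods

Proposition 5 maximizes a nonconcave function of the data. In this section we replace it with a random splitting procedure that runs in polynomial time and only needs noisy averages. Constants may now depend on $r$, and we assume $t\geqslant t_0(r)$ for a sufficiently large $t_0(r)$.

### 5.1 Finding Regular Components

Let $\mu$ be uniform on the records. A *query* is a function $f\colon\mathbb B\to[-1,1]$, and its answer is a number within $\tau$ of $\mathrm E_\mu f$. Set

$$\tau=e^{-20t}d^{-r},\qquad L=16t+4,\qquad\zeta=\frac1{r^2\,r!\,t^r},\qquad T=\Big\lceil\frac{32rt}\zeta\Big\rceil.$$

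Let $\mathcal G$ be the space of polynomials $g(x)=\sum_{j=1}^r\langle A_j,x^{\otimes j}\rangle$ with symmetric $A_j$, normed by $\|g\|^2=\sum_j\|A_j\|^2$. On $\mathbb B$ we have $|g(x)|\leqslant\sqrt r\,\|g\|$. Expanding $\nabla^jg(0)=j!A_j$ about any $x\in\mathbb B$ gives $\|A_j\|\leqslant\sum_{i=1}^r\|\nabla^ig(x)\|$. Therefore, for every $\nu$,

$$\mathcal E_\nu(g)\geqslant\zeta\|g\|^2.\tag{8}$$

Algorithm 1 receives a function $\rho$ that gives the unassigned fraction of each record. For a nonnegative function $V$, we write $|V|=\mathrm E_\mu[\rho V]/\mathrm E_\mu\rho$. All estimates are obtained by substituting query answers for the exact averages.

**Algorithm 1: Extraction of a regular component.**

**Input:** A function $\rho\colon\mathbb B\to[0,1]$ and the answer to the query $\rho$.
**Output:** A function $\phi$ with $0\leqslant\phi\leqslant\rho$.

1. Set $W\equiv1$, and repeat steps 2 to 7 at most $T$ times.
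2. Set $V=W\,\mathbf 1\{W\leqslant e^L\}$ and $\phi=e^{-L}\rho V$. Let $\nu$ be proportional to $\phi\mu$.
3. Query the product of $\phi$ with each monomial of degree at most $2r$.
4. If the estimate of $|V|$ is below $1/5$, **return** $0$.
5. Estimate the quadratic form $\operatorname{Var}_\nu(g)-2\mathcal E_\nu(g)$ on $\mathcal G$. If the estimated form is negative semidefinite, **return** $\phi$.
6. Choose $g\in\mathcal G$ of unit norm on which the estimated form is positive. Let $b$ be the estimate of $\mathrm E_\nu g$, clipped to $[-\sqrt r,\sqrt r]$, and set $u=(g-b)/(2\sqrt r)$.
7. Draw an independent fair sign $\xi$ and replace $W$ by $W+\xi uV$.
8. After $T$ repetitions, **return** $0$.

**Lemma 12.** Suppose $\mathrm E_\mu\rho\geqslant e^{-t}$.

(i) If the output $\phi$ is nonzero, then $\mathrm E_\mu\phi\geqslant e^{-18t}$. Moreover, $\nu$ is $(t,3)$-regular in degree $r$, and its moment tensors of order at most $2r$ have been estimated with error $O(e^{-3t})$.

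(ii) The output satisfies $\mathbb E[\mathrm E_\mu\phi]\geqslant\frac14e^{-L}\,\mathrm E_\mu\rho$.

*Proof:* The estimate of $|V|$ has error $O(\tau e^{t+L})=O(e^{-3t})$. Hence $|V|\leqslant1/4$ if the algorithm stops in step 4, and $|V|\geqslant1/8$ otherwise. In the latter case, $\mathrm E_\mu\phi\geqslant e^{-t-L}/8\geqslant e^{-18t}$.

Each monomial moment of $\nu$ then has error $O(e^{-3t}d^{-r})$, so the tensors of order at most $2r$ have error $O(e^{-3t})$. The form in step 5 is a sum of $O(1)$ contractions of these tensors with the coefficients of $g$. Its error is thus at most $\zeta\|g\|^2$, and the error of $b$ is at most $\zeta$.

If step 5 returns $\phi$, then (8) gives $\operatorname{Var}_\nu(g)\leqslant3\mathcal E_\nu(g)$ on $\mathcal G$. This proves (i). Otherwise, the polynomial of step 6 satisfies $\operatorname{Var}_\nu(g)\geqslant\mathcal E_\nu(g)\geqslant\zeta$. Then $|u|\leqslant1$ on $\mathbb B$, and

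$$\operatorname{Var}_\nu(u)\geqslant\mathcal E_\nu(u),\qquad\operatorname{Var}_\nu(u)\geqslant\frac\zeta{4r},\qquad\mathrm E_\nu u^2\leqslant2\operatorname{Var}_\nu(u).\tag{9}$$

To prove (ii), let $\bar\mu$ be proportional to $\rho\mu$, and consider the potential

$$\mathcal I(V)=|V|\,I(x;y)=\min_Q\sum_i\bar\mu_iV(x_i)\,D(P_i\|Q).$$

Here $x$ has distribution $\nu$, $y$ is as in Section 4.1, and $Q$ ranges over probability laws on $\mathbb R^d$. The second expression shows that $\mathcal I$ is nonnegative and nondecreasing in $V$. Taking $Q=\gamma$ shows that its initial value is at most $t/2$.

Let $B\in\{-1,1\}$ be conditionally independent of $y$ given $x$, with $\mathrm E[B\mid x]=u(x)$. The chain rule, Pinsker's inequality, Lemma 4 and (9) give

$$\begin{aligned}\mathcal I(V)-\tfrac12\sum_\pm\mathcal I\big(V(1\pm u)\big)&=|V|\,I(B;y)\\&\geqslant\tfrac12|V|\operatorname{Var}\big(\mathrm E[u(x)\mid y]\big)\geqslant\tfrac14|V|\operatorname{Var}_\nu(u).\end{aligned}$$

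Let $\Gamma_s=|V|\operatorname{Var}_\nu(u)$ if step 7 is executed in repetition $s$, and $\Gamma_s=0$ otherwise. The next value of $V$ is at most $V(1+\xi u)$. Summing the expected decreases of the potential therefore yields

$$\sum_s\mathbb E\,\Gamma_s\leqslant2t.\tag{10}$$

Since $W$ is a pointwise martingale, its final value satisfies $\mathbb E|W|=1$. We bound the three ways in which this mass can be lost.

First, consider the records with $W>e^L$. We have $\frac12\sum_\pm(1\pm u)\ln(1\pm u)\leqslant u^2$. By (9), repetition $s$ raises $\mathrm E_{\bar\mu}[W\ln W]$ by at most $2\Gamma_s$ in conditional expectation, so its final expectation is at most $4t$. As $W\ln W\geqslant-1$, these records carry expected mass at most $(4t+1)/L=1/4$.

Secondly, stopping in step 4 loses a further mass $|V|\leqslant1/4$.

Thirdly, let $a$ be the expectation of the final $|V|$ multiplied by the indicator that step 8 is reached. Since $|V|$ is a nonnegative supermartingale, (9) gives $\mathbb E\,\Gamma_s\geqslant a\zeta/(4r)$ for every $s\leqslant T$. By (10), $a\leqslant8rt/(\zeta T)\leqslant1/4$.

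An expected mass of at least $1/4$ is thus returned in step 5. As $\mathrm E_\mu\phi=e^{-L}|V|\,\mathrm E_\mu\rho$ in that case, (ii) follows. ■

**Algorithm 2: Decomposition into regular components.**

1. Set $\rho\equiv1$, and repeat steps 2 and 3 at most $\lceil4te^L\rceil$ times.
2. Query $\rho$. If the answer is below $2e^{-t}$, leave the loop.
3. Run Algorithm 1. If its output $\phi$ is nonzero, store it with its estimated mass and moments, and replace $\rho$ by $\rho-\phi$.
4. **Return** the stored functions $\phi_c$ and their estimates.

**Proposition 13 (Decomposition).** Algorithm 2 makes at most $e^{17t}d^{2r}$ queries. It yields a decomposition $\mu=p_0\nu_0+\sum_{c\geqslant1}p_c\nu_c$ with $p_c\nu_c=\phi_c\mu$ and $\mathbb E\,p_0\leqslant4e^{-t}$, in which each component with $c\geqslant1$ satisfies Lemma 12(i).

*Proof:* The number of queries is $O(t^{r+2}e^{16t}d^{2r})$. If the algorithm leaves the loop in step 2, then $p_0=\mathrm E_\mu\rho\leqslant3e^{-t}$. Otherwise Lemma 12 applies, and the repetition multiplies $\mathrm E_\mu\rho$ by at most $1-e^{-L}/4$ in conditional expectation. Hence

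$$\mathbb E\,p_0\leqslant3e^{-t}+(1-e^{-L}/4)^{4te^L}\leqslant4e^{-t}.\qquad■$$

### 5.2 Clusters of at Least $k$ Records

**Theorem 14 (Efficient microaggregation).** Fix $m\geqslant0$. There is a randomized algorithm that, given $n$ records in the unit ball of $\mathbb R^d$ and $1\leqslant k<n$, runs in time polynomial in $n$ and $d$. With probability at least $1/2$, it returns a $k$-partition $\mathcal P$ such that, for all $w$ simultaneously,

$$\mathrm{IL}_{m,w}(X,\mathcal P)=O_{m,w}\big((\ln(n/k))^{-(m+1)/2}\big).$$

*Proof:* Set $t=\ln(n/k)/56$. If $t<t_0(r)$, a single cluster suffices by (1) and (2). Otherwise, run Algorithm 2 with exact answers. The functions $\rho$ and $W$ need only be stored at the $n$ records, so the running time is polynomial.

With probability at least $3/4$, we have $p_0\leqslant16e^{-t}$. Apply Lemma 7 with $p=e^{-18t}$ and $R=1$. Since $n\geqslant e^{56t}$, with conditional probability at least $3/4$ all the series $F_c-M_{\nu_c}$ have norm $O(e^{-t})$.

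On these events, every cluster has at least $ne^{-18t}/2\geqslant k$ records, and its moment of order $j$ is within $O_j(e^{-t})$ of $M_j(\nu_c)$. By (1), the same holds for the cumulants. Proposition 6(ii) then gives $\|\kappa_j(\mathcal C_c)\|=O_j(t^{-r/2})$ for all $j>r$.

Finally, $M_w(\mathcal C_c)-\hat M_w(\mathcal C_c)$ is the sum of the terms in (1) that contain a cumulant of order above $r$. Bounding the other factors by (2) completes the proof. ■

### 5.3 Differentially Private Releases

Algorithm 2 reads the data only through averages, so the choice of clusters can itself be protected with Laplace noise. The clusters are now fractional: a record $x$ belongs to cluster $c$ with weight $\phi_c(x)$. As in [5], we first project the records onto their leading principal components.

**Theorem 15 (Private microaggregation).** Fix $m\geqslant0$, and let $0<\epsilon\leqslant1$ and $\epsilon n\geqslant\max\{2,d^3\}$. There is an $\epsilon$-DP algorithm for data sets of $n$ records in the unit ball of $\mathbb R^d$ that runs in time polynomial in $n$ and $d$. It outputs a probability vector $(\tilde p_c)$ and, for each $c$, tensors $\tilde\kappa_{1,c},\dots,\tilde\kappa_{m+1,c}$. The moments $\tilde M_{w,c}$ reconstructed from them as in Definition 1 satisfy, for every $w$,

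$$\mathbb E\,\Big\|M_w(X)-\sum_c\tilde p_c\tilde M_{w,c}\Big\|=O_{m,w}\big((\ln(\epsilon n))^{-(m+1)/2}\big).$$

For $m=1$, the output is a mixture of normal distributions. Drawing $n$ independent records from it gives an $\epsilon$-DP data set $\tilde X$ in $\mathbb R^d$ with $\mathbb E\|M_w(X)-M_w(\tilde X)\|=O_w(1/\ln(\epsilon n))$.

*Proof:* Set $t=\ln(\epsilon n)/(38+3r)$. If $t<t_0(r)$, output a point mass at the origin. Otherwise, proceed in three stages.

*Projection.* The matrix $S=M_2(X)$ has L1-sensitivity at most $2d/n$. Add a symmetric matrix $\Xi$ whose upper triangular entries are independent Laplace variables of scale $4d/(\epsilon n)$. This is $(\epsilon/2)$-DP, and

$$\mathbb E\|\Xi\|\leqslant6d^2/(\epsilon n)\leqslant6e^{-t}.$$

Let $\Pi$ project onto the leading $d_0=\min\{d,\lfloor e^t\rfloor\}$ eigenvectors of $S+\Xi$. Since $S$ has trace at most one, Weyl's inequality shows that $(\mathrm{Id}-\Pi)S(\mathrm{Id}-\Pi)$ has operator norm at most $e^{-t}+2\|\Xi\|$.

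Replace the $w$ factors of $x^{\otimes w}$ by $\Pi x$ one at a time, and apply (3) with $U=x-\Pi x$ to each difference. It follows that projecting the records changes $M_w(X)$ by $O(we^{-t/2})$ in expectation.

*Clustering.* Run Algorithm 2 on the projected records, in dimension $d_0$. Whatever answers it receives, it makes at most $q=e^{17t}d_0^{2r}$ queries. Each query takes values in $[-1,1]$ and is determined by earlier answers and independent signs. Answering with Laplace noise of scale $4q/(\epsilon n)$ is therefore $(\epsilon/2)$-DP, and the whole algorithm is $\epsilon$-DP.

The ratio of $\tau$ to the noise scale is at least $e^t/4$. Hence some noise value exceeds $\tau$ in magnitude with probability at most $q\exp(-e^t/4)\leqslant e^{-t}$. Outside this event, the run coincides with one in which the noise is clipped to $[-\tau,\tau]$. Proposition 13 applies to the clipped run.

*Output.* Normalize the estimated masses to obtain $(\tilde p_c)$, and compute cumulants from the estimated moments. Project each cumulant onto the ball given by (2), except the covariance, which is projected onto the positive semidefinite matrices of trace at most one. These convex sets contain the true values, so the projections do not increase the errors. If no component was found, output a point mass at the origin.

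In the clipped run, $\sum_c|\tilde p_c-p_c|=O(p_0+e^{-t})$, and each published cumulant has error $O(e^{-3t})$. By (1), (2) and Proposition 6(ii), the error at order $w$ with respect to the projected data is $O_w(t^{-r/2}+p_0+e^{-t})$. Its expectation is $O_w(t^{-r/2})$. The error is $O_w(1)$ in every run, so the exceptional event adds only $O_w(e^{-t})$. This proves the first assertion.

For $m=1$, every normal component has mean in $\mathbb B$ and covariance of trace at most one. A draw $\tilde x$ from the mixture thus has $\mathrm E\|\tilde x\|^{2w}=O_w(1)$, and sampling $n$ records adds an expected error of $O_w(n^{-1/2})$. ■

## 6 Conclusions

Cross-moment microaggregation rests on the expectation that a few statistics describe a cluster well. We have shown that every bounded data set, in any dimension, can be clustered so that this expectation is met. The cumulants of all clusters then decay at the rate of about $\ln(n/k)$ independent attributes. As a result, each additional published moment divides the worst-case loss at any fixed higher order by a factor of order $\sqrt{\ln(n/k)}$. For fixed $m$, the rate is attained in polynomial time, and its analogue is attained under $\epsilon$-DP when $\epsilon\leqslant1$ and $\epsilon n\geqslant d^3$.

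These results are asymptotic, and our constants are too large to guide the choice of $k$ in practice. The lower bound uses data sets whose size is at least polynomial in the number of clusters, so it does not address very small $k$. It also leaves open reconstructions that are not attribute-wise. Finally, for $m\geqslant2$ our algorithms produce cluster statistics but no efficient way of sampling records from them.
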